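# Sharp bounds for the ε-bandwidth of the matrix exponential

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filtered scaling and squaring is efficient when the exponentials met in the squaring phase are close to matrices of small bandwidth. Wu, Zhang, Zhu and Hu bounded the $\varepsilon$-bandwidth of $e^H$ by the real bandwidth of $H$ times an implicitly defined multiplier, which can be as large as $3.59\|H\|$. Here the best multiplier is determined to leading order for large $\|H\|$. For every matrix and every compatible norm, an explicit bound with leading term at most $2\|H\|$ is proved. At all but $O(\delta^{-2}\log(2/\delta))$ stages of the squaring phase, the leading constant is at most $\kappa+\delta$, where $\kappa=1.394\ldots$ is the maximum of an elementary function. No smaller constant works for all $\varepsilon$, even in the spectral norm. For a single exponential and fixed $\varepsilon<1/2$, the worst-case constant over all matrices and compatible norms is the value $\kappa^*$ of an extremal problem for subharmonic functions, and $1.45<\kappa^*<1.88$. The lower bound in this last result uses a specially constructed norm.

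# 1. Introduction

The exponential $e^H=\sum_{k\ge0}H^k/k!$ of a large sparse matrix is needed in structural dynamics, heat conduction and network analysis. It is commonly computed by the scaling and squaring algorithm (SSA) [2]. Although $e^H$ is usually dense, it is often close to a sparse matrix. In Ref. [1], Wu, Zhang, Zhu and Hu measured this closeness by the $\varepsilon$-bandwidth, which allows a relative error $\varepsilon$ and any reordering of the indices. Their Theorem 3.8 bounds it at every stage of the squaring phase.

The decay of the entries of $e^H$ has been studied extensively. In Refs. [3–5], bounds were given for banded, diagonalizable and Hermitian matrices. In Refs. [6–9], non-normal matrices were treated by conformal maps and Faber series on a set containing the numerical range. These Euclidean estimates control the absolute error on the scale $e^{\omega}$, where $\omega$ is the numerical abscissa. That scale can be exponentially larger than $\|e^H\|$, so they lose accuracy as bounds on the relative error. In Ref. [10], propagation regions and tail bounds were obtained for translation-invariant unitary dynamics. In Ref. [11], Pritsker and Varga studied the weighted polynomials $e^{-nz}P_n(z)$, and their critical radius $1/2$ for discs is the scalar counterpart of our constant 2. Three questions remain.

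1) Is there an explicit relative-error bound, better than that of the Taylor series, for all matrices and norms?

2) What is the largest rate at which the $\varepsilon$-bandwidth can grow through a long squaring phase?

3) How large can it be for a single exponential?

Theorem 3.4 answers the first question, Theorems 3.7 and 4.2 the second, and Theorem 4.6 the third. The last two answers are asymptotic and give the leading constant. When the numerical range lies in a suitable circular segment, the leading constant of Lemma 3.6 also follows from the Faber bounds [7, 9]. Theorem 3.7 needs no assumption on the numerical range, and Theorem 4.2 shows that no approximant, polynomial or not, does better.

The method is to regard the approximation error of $e^{sH}$ as a function of complex $s$. Complex time has been used for off-diagonal estimates before, e.g. in Ref. [12], and testing subharmonic functions on analytic discs is familiar from Poletsky's theory [13].

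The paper is arranged as follows. Section 2 recalls the existing bound. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 compares the constants, and Section 6 concludes.

Throughout, a compatible norm is a submultiplicative norm on $\mathbb C^{n\times n}$, and $\|\cdot\|$ is any such norm unless stated otherwise. We assume $0<\varepsilon<1$ and put $L=\log(1/\varepsilon)$. The lower shift matrix is denoted by $S$.

# 2. Existing bound

Let $l_1,l_2$ be the least nonnegative integers such that $-l_1\le i-j\le l_2$ whenever $x_{ij}\ne0$. Following Ref. [1], the *real bandwidth* $\lambda(X)$ is the minimum of $l_1+l_2$ over all simultaneous permutations of rows and columns. The *$\varepsilon$-bandwidth* is

$$\beta(\varepsilon,F)=\min\{\lambda(X):\ \|X-F\|\le\varepsilon\|F\|\}.$$

Put $H_i=2^{i-N}H$, so that stage $i$ of the squaring phase approximates $e^{H_i}$. Theorem 3.8 of Ref. [1] states that

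$$\beta(\varepsilon,e^{H_i})\le\bar\alpha(\varepsilon,H_i)\,\lambda(H).\tag{2.1}$$

Here $\bar\alpha(\varepsilon,H)$ is the least $M2^{N_1}$ for which $T_M(2^{-N_1}H)^{2^{N_1}}$ approximates $e^H$ with relative error at most $\varepsilon$, and $T_M$ is the Taylor polynomial of degree $M\ge1$.

Let $\alpha(\varepsilon,H)$ be the least degree of any polynomial $p$ with $\|e^H-p(H)\|\le\varepsilon\|e^H\|$. Bandwidths are subadditive under multiplication, so

$$\beta(\varepsilon,e^H)\le\alpha(\varepsilon,H)\lambda(H),\qquad \alpha(\varepsilon,H)\le\bar\alpha(\varepsilon,H).\tag{2.2}$$

Ref. [1] also allows $H$ to be replaced by a sparser matrix $\bar H$. Our bounds allow this too. If $\|e^H-e^{\bar H}\|\le\delta\|e^H\|$ with $\delta<\varepsilon$, the triangle inequality gives $\beta(\varepsilon,e^H)\le\alpha\big(\frac{\varepsilon-\delta}{1+\delta},\bar H\big)\lambda(\bar H)$.

The following lemma shows how large the multiplier in (2.1) can be.

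**Lemma 2.1** *Let $c_0=3.59\ldots$ solve $c\log(c/e)=1$. Then $\liminf_{i\to\infty}2^{-i}\bar\alpha(\varepsilon,-2^iI)\ge c_0$.*

***Proof.*** Suppose that admissible pairs with $M2^{N_1}\le c2^i$ exist for infinitely many $i$, where $c<c_0$. Put $x=2^{i-N_1}$. Then $1\le M\le cx$ and

$$1-\varepsilon\le|e^xT_M(-x)|^{2^{N_1}}\le1+\varepsilon.\tag{2.3}$$

For $x>1$,

$$|e^xT_M(-x)-1|=\frac1{M!}\int_0^xy^Me^y\,dy\ge\frac{(x-1)^Me^{x-1}}{M!}.$$

The last expression is log-concave in $M$. By Stirling's formula it tends to infinity with $x$, uniformly for $M\le cx$. Hence $x$ is bounded, only finitely many pairs $(M,x)$ occur, and $N_1\to\infty$. For each pair, $|e^xT_M(-x)|\ne1$ because $e^x$ is irrational. This contradicts (2.3). ■

# 3. Sparsity of matrix exponentials

## 3.1 Approximation error in complex time

We always write $a=\cos\theta$ with $0\le\theta\le\pi$. Given $H$ and $t>0$ with $\|H\|\le t$, the *angle* $\theta$ of $(H,t)$ is defined by

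$$a=\cos\theta=\min\{1,\ t^{-1}\log\|e^H\|\}.$$

This is possible because the spectral radius of $e^H$ is at least $e^{-t}$. Note that $\|e^H\|\ge e^{at}$. Put

$$D_d(s)=\min_{\deg p\le d}\|e^{sH}-p(H)\|,\qquad m_a(s)=\inf_{k=0,1,2,\ldots}\big(ka+|s-k|\big).$$

For $c\ge0$, let $\mathcal S_c$ be the class of subharmonic functions $u$ on $\mathbb C$ with $u(s)\le c\log|s|+O(1)$ as $s\to0$. We allow $u\equiv-\infty$.

**Lemma 3.1** *The function $u=t^{-1}\log D_d$ belongs to $\mathcal S_{(d+1)/t}$, and $u\le m_a$.*

***Proof.*** Consider the class of $e^{sH}$ in the quotient of $\mathbb C^{n\times n}$ by $\operatorname{span}\{I,H,\ldots,H^d\}$. It is an entire function of $s$, it vanishes to order at least $d+1$ at $0$, and its norm is $D_d(s)$. This proves the first statement.

Next, $D_d(s)\le\|e^{sH}-I\|\le e^{t|s|}$. This suffices if $a=1$, since $m_1(s)=|s|$. If $a<1$ and $k\ge1$, expanding the second factor of $e^{kH}e^{(s-k)H}$ gives $D_d(s)\le e^{t(ka+|s-k|)}$. ■

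**Lemma 3.2** (a) *Let $u\in\mathcal S_c$ and $u\le m$, where $m$ is Lipschitz on $\mathbb C$. Let $s(\xi)$ belong to the Hardy class $\mathcal H^1$ of the unit disc, with $s(0)=0$ and $s(r)=1$ for some $0<r<1$. Then*

$$u(1)\le c\log r+P_r[m\circ s],$$

*where $P_r$ is the Poisson integral of the boundary values, evaluated at $r$.*

(b) *If $u_j\in\mathcal S_c$ are locally uniformly bounded above, then the upper semicontinuous regularization $(\limsup u_j)^*$ belongs to $\mathcal S_c$.*

***Proof.*** (a) The function $u(s(\xi))-c\log|\xi|$ is subharmonic in the punctured disc and bounded above near $0$, so it extends subharmonically. Apply the Poisson inequality on $|\xi|=\rho$, replace $u$ by $m$, and let $\rho\to1$. The limit is justified because $s(\rho\,\cdot)\to s$ in $L^1$ and $m$ is Lipschitz.

(b) The regularized upper limit is subharmonic [14, Section 3.4]. By the maximum principle, $u_j\le C+c\log|s|$ on the unit disc with $C$ independent of $j$. This inequality passes to the limit. ■

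We shall use the notation

$$Q(\mu,\Lambda)=\inf_{y>0}\frac{\mu(e^y-1)+\Lambda}{y}\le\mu+\sqrt{2\mu\Lambda}+\frac\Lambda3\qquad(\mu\ge0,\ \Lambda>0).\tag{3.1}$$

The inequality is Bernstein's. For $\mu>0$, it follows from $e^y-1\le y+y^2/(2-2y/3)$ with $1/y=1/3+\sqrt{\mu/(2\Lambda)}$.

## 3.2 ε-bandwidth of a single exponential

Define

$$c_1=c_1(\theta)=1+\frac{\theta+\sin\theta}{\pi}\in[1,2].$$

Let $\chi$ be analytic in the unit disc, with $\chi(0)$ real and $\operatorname{Re}\chi(e^{i\psi})=(\cos\psi-a)_+$. It is continuous on the closed disc and real on $[-1,1]$. The function $g(\xi)=\xi\chi'(\xi)$ lies in $\mathcal H^2$. It is determined by $g(0)=0$ and

$$\operatorname{Im}g(e^{i\psi})=\sin\psi\cdot\mathbf 1_{|\psi|<\theta}\qquad(|\psi|\le\pi).$$

Therefore

$$g(\xi)=\frac{\xi-\xi^{-1}}2\,\omega(\xi)+\frac{\theta}{2\pi}(\xi+\xi^{-1})+\frac{\sin\theta}\pi,\qquad \omega(\xi)=\frac\theta\pi+\frac1{\pi i}\log\frac{1-\xi e^{-i\theta}}{1-\xi e^{i\theta}},\tag{3.2}$$

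because $\operatorname{Re}\omega(e^{i\psi})=\mathbf 1_{|\psi|<\theta}$ and the singular and constant terms at $0$ cancel. In particular,

$$G(\psi):=\operatorname{Re}g(e^{i\psi})=\frac{\theta\cos\psi+\sin\theta}\pi-\frac{\sin\psi}\pi\log\left|\frac{\sin\frac{\psi+\theta}2}{\sin\frac{\psi-\theta}2}\right|\le c_1-1.\tag{3.3}$$

**Lemma 3.3** *If $u\in\mathcal S_c$ and $u\le m_a$, then for every $y>0$,*

$$u(1)\le a+(e^y-1)+(c_1-1-c)y.$$

***Proof.*** Put $r=e^{-y}$, $b=1/r+g(r)$ and $s(\xi)=\xi(b-g(\xi))$. Then $s(0)=0$ and $s(r)=1$. Since $0\le\omega(r)\le1$, Eq. (3.2) gives

$$b\ge\frac{r+r^{-1}}2\Big(1+\frac\theta\pi\Big)+\frac{\sin\theta}\pi\ge c_1.$$

Let $\xi=e^{i\psi}$. If $|\psi|>\theta$, then $s=\xi(b-G)$. If $|\psi|<\theta$, then $s-1=\xi(b-G-\cos\psi)$. Both brackets are nonnegative by (3.3). Hence

$$\min\{|s|,\ a+|s-1|\}\le b-G(\psi)-(\cos\psi-a)_+ .$$

Lemma 3.2(a) now gives

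$$u(1)\le-cy+b-g(r)-\chi(r)=-cy+e^y-\chi(e^{-y}).$$

By (3.3) and the Poisson formula, $g\le c_1-1$ on $(0,1)$. Thus

$$\chi(e^{-y})=1-a-\int_0^yg(e^{-x})\,dx\ge1-a-(c_1-1)y.\qquad\blacksquare$$

**Theorem 3.4** *Let $\|H\|\le t$, and let $\theta$ be the angle of $(H,t)$. Then $\alpha(\varepsilon,H)\le(c_1-1)t+Q(t,L)$. Consequently,*

$$\beta(\varepsilon,e^H)\le\left[\Big(1+\frac{\theta+\sin\theta}\pi\Big)t+\sqrt{2tL}+\frac L3\right]\lambda(H).\tag{3.4}$$

***Proof.*** Let $d$ be the integer part of $(c_1-1)t+Q(t,L)$. By Lemmas 3.1 and 3.3,

$$\log D_d(1)\le at+t(e^y-1)-\big(d+1-(c_1-1)t\big)y.$$

Since $d+1-(c_1-1)t>Q(t,L)$, the right side is less than $at-L$ for some $y>0$. Hence $D_d(1)\le\varepsilon\|e^H\|$. Now use (2.2) and (3.1). ■

## 3.3 ε-bandwidth in the squaring phase

Earlier stages carry additional information about $e^{sH}$. To use it, we introduce a circular segment and its support function,

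$$K_\theta=\{z:|z|\le1,\ \operatorname{Re}z\le a\},\qquad h_\theta(s)=\max_{z\in K_\theta}\operatorname{Re}(sz).$$

They satisfy

$$m_a\le h_\theta+1.\tag{3.5}$$

Indeed, $h_\theta(s)=|s|$ if $|\arg s|\ge\theta$. Otherwise, for $\theta<\pi$, write $s=x+\rho e^{\pm i\theta}$ with $x,\rho\ge0$. The point $z=e^{\mp i\theta}$ gives $h_\theta(s)\ge ax+|s-x|$, and rounding $x$ to the nearest integer costs at most 1. The case $\theta=\pi$ follows by a limit.

Put $\nu=1+\theta/\pi$ and

$$v(\theta)=\frac\nu2\,\sin\theta\,\cot\frac{\theta}{2\nu},\qquad v(0)=1,\qquad \kappa=\max_{0\le\theta\le\pi}v(\theta).$$

We have $v(\pi/3)=(1+\sqrt2)/\sqrt3>1.393$. The inequalities $x\cot x\le1-x^2/3$ and $\sin\theta\le\theta e^{-\theta^2/6}$ give $v(\theta)\le(1+0.7\theta)e^{-\theta^2/6}<1.45$. Numerically, $\kappa=1.394\ldots$.

**Lemma 3.5** *Let $0<\theta<\pi$. Let $\Psi$ map $|w|>1$ conformally onto the exterior of $K_\theta$, with $\Psi(\infty)=\infty$ and $\Psi(1)=a$. Then $\Psi'(1)=v(\theta)$, and $\Psi(R)\le a+v(\theta)(R-1)$ for $R>1$.*

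***Proof.*** The map $\zeta\mapsto a+\sin\theta\tan\zeta$ takes the strip $0<\operatorname{Re}\zeta<\nu\pi/2$ conformally onto the exterior of $K_\theta$, and takes $\pi/2$ to $\infty$. Hence, with $\tau=\tan\frac\pi{2\nu}=\cot\frac\theta{2\nu}$,

$$\Psi(w)=a+\sin\theta\tan(\nu\sigma),\qquad\tan\sigma=\tau\frac{w-1}{w+1},\qquad0<\operatorname{Re}\sigma<\frac\pi2 .$$

This gives $\Psi'(1)=v(\theta)$. The function $\nu\cot\nu\sigma-\cot\sigma$ decreases on $(0,\pi/(2\nu)]$, because $\sin\nu\sigma\le\nu\sin\sigma$ there. Its value at the right endpoint is $-1/\tau$. For $w=R$ we obtain

$$\nu\cot\nu\sigma\ge\cot\sigma-\frac1\tau=\frac2{\tau(R-1)},$$

which is the required inequality. ■

**Lemma 3.6** *If $u\in\mathcal S_c$ and $u\le h_\theta$, then $u(1)\le a+v(\theta)(e^y-1)-cy$ for every $y>0$.*

***Proof.*** Let $0<\theta<\pi$ and $R=e^y$. Put

$$s(\xi)=\frac{R\Psi'(R)}{w\Psi'(w)},\qquad w=1/\xi.$$

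Then $s(0)=0$ and $s(1/R)=1$. The derivative $\Psi'$ vanishes only at the preimages of the two corners, and there it vanishes to order $\theta/\pi<1$. Thus $s(\xi)$ and $s(\xi)\Psi(1/\xi)$ belong to $\mathcal H^1$.

For $|w|=1$ away from these two points, $\bar s$ is a positive multiple of the outer normal $w\Psi'(w)$. Convexity gives $h_\theta(s)=\operatorname{Re}(s\Psi(w))$. By Lemma 3.2(a), $u(1)\le-cy+\Psi(R)$, and Lemma 3.5 applies.

For $\theta=0$, use $s(\xi)=R\xi$. For $\theta=\pi$, use $h_\pi\le h_{\theta'}$ and let $\theta'\to\pi$. ■

**Theorem 3.7** *Let $H\ne0$. For every integer $i$, put $t_i=\|H_i\|$, let $\theta_i$ be the angle of $(H_i,t_i)$, and put $a_i=\cos\theta_i$.*

(a) *For all integers $i$ and $j\ge0$,*

$$\alpha(\varepsilon,H_i)\le Q\Big(v(\theta_{i-j})\,t_i,\ L+(a_{i-j}-a_i+2^{-j})t_i\Big).$$

(b) *Let $0<\delta\le1$. For all but at most $16\delta^{-2}\lceil\log_2(8\delta^{-2})\rceil$ stages $i$, and for every $\varepsilon$,*

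$$\beta(\varepsilon,e^{H_i})\le\Big[(\kappa+\delta)t_i+\sqrt{3t_iL}+\frac L3\Big]\lambda(H).\tag{3.6}$$

***Proof.*** Since $\|e^{H_{i+1}}\|\le\|e^{H_i}\|^2$, the sequence $a_i$ is nonincreasing.

(a) Let $u$ and $\tilde u$ be the functions of Lemma 3.1 for $H_i$ and $H_{i-j}$, with the same $d$. Then $u(s)=2^{-j}\tilde u(2^js)$. By (3.5), $u\le h_{\theta_{i-j}}+2^{-j}$. Lemma 3.6 gives

$$\log\frac{D_d(1)}{\|e^{H_i}\|}\le(a_{i-j}-a_i+2^{-j})t_i+v(\theta_{i-j})t_i(e^y-1)-(d+1)y.$$

We conclude as in Theorem 3.4.

(b) Take $j=\lceil\log_2(8\delta^{-2})\rceil$. Since $|a_i|\le1$, telescoping gives $\sum_i(a_{i-j}-a_i)\le2j$. Thus $a_{i-j}-a_i>\delta^2/8$ for at most $16j\delta^{-2}$ indices. For every other index, part (a) gives

$$\alpha(\varepsilon,H_i)\le Q(\kappa t_i,\ L+\delta^2t_i/4).$$

Now use (3.1), $2\kappa<3$ and $\sqrt3\,\delta/2+\delta^2/12\le\delta$. ■

The bound on the number of exceptional stages does not depend on $H$, $n$, $N$, $\varepsilon$ or the norm. At those stages, (3.4) still holds.

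# 4. Sharpness of the proposed bounds

A lower bound must hold for every approximant and every ordering. We use two elementary tools.

The first is a directed form of the local density bound for graph bandwidth [15]. Suppose that an ordering $\varpi$ realizes $\lambda(X)=l_1+l_2$. Call $j\to i$ a *short step* if $-l_1\le\varpi(i)-\varpi(j)\le l_2$. Every nonzero $x_{ij}$ gives a short step, and

$$\text{at most } m\lambda(X)+1\text{ indices are reached from a given index in at most $m$ short steps.}\tag{4.1}$$

The second is Laplace's method. Let $F(\psi)=iV\psi-\zeta\psi^2+O(\psi^3)$, with $V$ real and $\operatorname{Re}\zeta>0$. Let $B_t(\psi)$ be uniformly bounded and tend to $B$ as $(t,\psi)\to(\infty,0)$. For small fixed $\psi_0>0$, uniformly in real $x$,

$$\frac1{2\pi}\int_{-\psi_0}^{\psi_0}e^{tF(\psi)-ix\psi}B_t(\psi)\,d\psi=\frac{e^{-(x-Vt)^2/(4\zeta t)}B+o(1)}{\sqrt{4\pi\zeta t}}.\tag{4.2}$$

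This follows by rescaling $\psi$ by $\sqrt t$ and using dominated convergence.

## 4.1 Lower bound for the squaring phase

**Lemma 4.1** *Let $0<\theta<\pi$ and $0<c<v(\theta)$. There is a pencil $M(w)=M_0+wM_1$, with $\|M(w)\|_2\le1$ for $|w|\le1$, that has the following properties.*

(a) *$M(1)$ has a simple eigenvalue $\mu_0$, and its other eigenvalues have smaller real part.*

(b) *For $|w|<1$, all eigenvalues of $M(w)$ have real part less than $\operatorname{Re}\mu_0$.*

(c) *The eigenvalue branch with $\mu(1)=\mu_0$ has real derivative $\mu'(1)>c$.*

***Proof.*** Put $v=v(\theta)$, and fix $R>1$ with $v/R^2>c$. The function $y\mapsto\max_{|w|=e^y}\operatorname{Re}\Psi(w)$ is convex by the three circles theorem. It equals $a$ at $0$ and is at least $\Psi(e^y)=a+vy+o(y)$. Hence all its subgradients at $y>0$ are at least $v$. At any maximum point on $|w|=R$, the number $w\Psi'(w)$ is real and is such a subgradient. Therefore

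$$w\Psi'(w)\ge v\quad\text{at every rightmost point }\Psi(w)\text{ of the curve }\Psi(|w|=R).\tag{4.3}$$

Let $\Phi=\Psi^{-1}$. By Runge's theorem, $1/\Phi$ is a locally uniform limit, on the exterior of $K_\theta$ including $\infty$, of real rational functions $T$ with poles in $K_\theta$ and $T(\infty)=0$. The Schwarz lemma gives $|1/\Phi(z)|\le1/|z|$ for $|z|>1$. We may therefore assume $|T|<1$ on $|z|\ge R$.

We use the discrete bounded real lemma [16]. It states that a real rational function that vanishes at $\infty$ and has modulus less than 1 on $|z|\ge1$ equals $q^*(zI-A)^{-1}p$, where the eigenvalues of $A$ are its poles and

$$\left\|\begin{pmatrix}A&p\\q^*&0\end{pmatrix}\right\|_2\le1.$$

Apply this to $T(Rz)$, and put $\tilde M(w)=R(A+wpq^*)$. Testing the contraction on $(x,wq^*x)$ gives $\|\tilde M(w)\|_2\le R\max(1,|w|)$. Moreover,

$$\det(zI-\tilde M(w))=\det(zI-RA)\,(1-wT(z)).$$

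Thus the eigenvalues for $|w|\le R$ lie in the compact set $Z=\{|T|\ge1/R\}$, which includes the poles. For $|w|<R$ they lie in its interior.

Let $\mu_0$ be a rightmost point of $Z$. Put $w_0=1/T(\mu_0)$, so that $|w_0|=R$. As $T\to1/\Phi$, the rightmost points of $Z$ accumulate only at rightmost points of the curve in (4.3). Also, $T$ is eventually univalent in a fixed neighbourhood of that curve. Then $\mu_0$ is a simple eigenvalue of $\tilde M(w_0)$, and it is the only one with its real part.

The branch defined by $T(\mu)=1/w$ has $w_0\mu'(w_0)=-T(\mu_0)/T'(\mu_0)$. This number is real by maximality, and it is at least $v-o(1)$ by (4.3). For $T$ close enough to $1/\Phi$, the pencil $M(w)=R^{-2}\tilde M(w_0w)$ has all the required properties. ■

**Theorem 4.2** *Let $0<c<\kappa$. There are $\varepsilon_0,t_0>0$ and block Toeplitz matrices $A_n$, with $n$ block rows, a fixed polynomial symbol and $\|A_n\|_2\le1$, such that in the spectral norm*

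$$\beta(\varepsilon,e^{tA_n})\ge c\,t\,\lambda(A_n)>0\qquad(\varepsilon\le\varepsilon_0,\ t\ge t_0,\ n\ge t^2).$$

*Consequently, Theorem 3.7(b) fails if $\kappa$ is replaced by a smaller constant, for any number of exceptions that is independent of $N$.*

***Proof.*** Choose $\theta$ with $v(\theta)=\kappa$, and take the pencil of Lemma 4.1. Let its size be $k$, and put $v_1=\mu'(1)$. After a generic unitary similarity, the rank-one spectral projector $\Pi$ of $M(1)$ at $\mu_0$ has no zero entry. Choose an integer $b\ge1$ and $0<\eta<1/4$ with

$$(1-4\eta)\frac{b+1/2}{b+3}\,v_1>c,\tag{4.4}$$

and set

$$A_n=I_n\otimes M_0+\tfrac12(S^b+S^{b+1})\otimes M_1.$$

Its symbol is $M(w(\psi))$, where $w(\psi)=e^{i(b+1/2)\psi}\cos(\psi/2)$. Thus $\|A_n\|_2\le1$, and $0<\lambda(A_n)\le(b+3)k$ for $n>b$.

*The entries of the exponential.* Write $\mu(e^z)=\mu_0+v_1z+\mu_2z^2+O(z^3)$. Property (b) and continuity give $\operatorname{Re}\mu_2\ge0$. Hence

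$$\mu(w(\psi))=\mu_0+iV\psi-\zeta\psi^2+O(\psi^3),\qquad V=(b+\tfrac12)v_1,\qquad\operatorname{Re}\zeta\ge v_1/8.$$

Since $A_n$ is block triangular, $F_t=e^{-t\mu_0}e^{tA_n}$ is block Toeplitz with symbol $e^{t(M(w(\psi))-\mu_0I)}$. By (b), this symbol is exponentially small outside any fixed neighbourhood of $\psi=0$. By (a), near $0$ only the branch $\mu$ contributes, up to an exponentially small term. Therefore $\|F_t\|_2\le C$. By (4.2), the $x$th block subdiagonal of $F_t$ is

$$(4\pi\zeta t)^{-1/2}\big(e^{-(x-Vt)^2/(4\zeta t)}\Pi+o(1)\big).$$

Put $\ell=\lfloor\rho\sqrt t\rfloor$ with $\rho>0$ small and fixed. For large $t$ and $|x-Vt|\le2\ell$, each entry of this block differs from the corresponding entry of $(4\pi\zeta t)^{-1/2}\Pi$ by at most half the modulus of the latter.

*Entries that cannot all be removed.* Divide the indices into consecutive windows $J_0,J_1,\ldots$ of $\ell$ blocks each, and put $P=\lfloor Vt/\ell\rfloor$. Suppose that $p'-p\in\{P,P+1\}$, and that $U\subset J_p$ and $U'\subset J_{p'}$ each have at least $\eta k\ell$ elements.

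Each of $U,U'$ contains at least $\eta\ell$ indices that occupy the same position within their blocks. Testing on the indicator vectors of these two subsets gives

$$\|F_t[U',U]\|_2\ge\tfrac12\eta\ell\,|4\pi\zeta t|^{-1/2}\min_{i,j}|\Pi_{ij}|.$$

For large $t$, this is bounded below by a positive constant. So there is $\varepsilon_0>0$ such that every $X$ with $\|X-F_t\|_2\le\varepsilon_0\|F_t\|_2$ has a nonzero entry in each such $U'\times U$.

*Arbitrary orderings.* Fix such an $X$ and an optimal ordering $\varpi$. From each window remove its $\lceil\eta k\ell\rceil$ lowest and its $\lceil\eta k\ell\rceil$ highest indices in this ordering. Call the rest the core of the window.

Let $j$ and $i$ lie in the cores of $J_p$ and $J_{p'}$, with $p,p'$ as above. A nonzero entry joins the lowest part of $J_p$ to the highest part of $J_{p'}$, so $\varpi(i)-\varpi(j)\le l_2$. The opposite choice gives $\varpi(i)-\varpi(j)\ge-l_1$. Thus $j\to i$ is a short step.

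Let $m=\lceil P/\eta\rceil$. Every integer in $[P^2,mP]$ is a sum of at most $m$ terms equal to $P$ or $P+1$. The corresponding windows exist, since $(mP+1)\ell=O(t^{3/2})$. Starting in the core of $J_0$ and using (4.1), we obtain

$$m\lambda(X)+1\ge\big((m-P)P+1\big)\big(k\ell-2\lceil\eta k\ell\rceil\big).$$

Hence $\lambda(X)\ge(1-4\eta)kVt$ for large $t$, and (4.4) gives the inequality.

For the last statement, take $H=2^NA_{4^N}$. Then $t_i\le2^i$, and the inequality applies at every stage with $\log_2t_0\le i\le N$. ■

## 4.2 An extremal problem

**Definition 4.3** *Let $\gamma(\theta)$ be the supremum of all $c\ge0$ for which there is $u\in\mathcal S_c$ with $u\le m_a$ and $u(1)=a$. Put $\kappa^*=\sup_{0\le\theta\le\pi}\gamma(\theta)$.*

The value $c=0$ is admissible, with $u=a\operatorname{Re}s$.

**Lemma 4.4** (a) *$\gamma(\theta)\le c_1(\theta)$, and $\gamma(\theta)\le(a+2\sqrt2-1)/\log(1+\sqrt2)$.*

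(b) *$\gamma(\theta)=c_1(\theta)$ for $0<\theta\le3/4$.*

(c) *$1.45<\kappa^*<1.88$.*

***Proof.*** (a) For the first bound, let $y\to0$ in Lemma 3.3. For the second, use Lemma 3.2(a) with

$$m(s)=2a+|s-2|,\qquad s(\xi)=2-(\sqrt2-\xi)^2,\qquad r=\sqrt2-1.$$

On the circle, $|s-2|=3-2\sqrt2\cos\psi$. Thus $a\le c\log r+2a+2\sqrt2-1$.

(b) In this range, $c_1\le c_1(3/4)=1.455\ldots<2a$. Let $E(z)=e^{t(z-a)}$, and let $t\to\infty$ through the values with $e^{it\sin\theta}=-1$. With $z=e^{i\phi}$ and integer $j$, define

$$f_{t,j}(s)=\int_{-\pi}^{\pi}e^{t(sz-\chi(1/z))}z^{-j}\frac{d\phi}{2\pi}\quad(j\ge c_1t),\qquad \tilde f_{t,j}(s)=\int_{-\pi}^{\pi}\frac{e^{t(sz+\chi(z))}}{E(z)-1}\,z^{j}\frac{d\phi}{2\pi}\quad(j\ge1).$$

On the circle, $|e^{t\chi(z)}|=|e^{t\chi(1/z)}|=\max(1,|E|)$. Hence $|f_{t,j}(s)|\le e^{t\min(|s|,\,a+|s-1|)}$. Also, $f_{t,j}$ vanishes to order at least $j$ at $0$, because $e^{-t\chi(1/z)}$ contains no positive powers of $z$.

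Next, $\max(1,|E|)\le C|E-1|$ on the circle, with $C$ independent of $t$. Indeed, if $t|\cos\phi-a|$ is below a small constant, then $t|\sin\phi|$ is within $\pi/2$ of $t\sin\theta$, so $\operatorname{Re}E\le0$. Otherwise $|E|$ is bounded away from 1. Thus $|\tilde f_{t,j}(s)|\le Ce^{t|s|}$. Cauchy's theorem gives $\tilde f_{t,j}(s+1)=e^{ta}\tilde f_{t,j}(s)$, and so $|\tilde f_{t,j}|\le Ce^{tm_a}$.

Let $u_1=(\limsup_tt^{-1}\log\sup_j|f_{t,j}|)^*$, and define $u_2$ in the same way from $\tilde f_{t,j}$. By Lemma 3.2(b), $u_1\in\mathcal S_{c_1}$ and $u_2$ is subharmonic. They satisfy

$$u_1\le\min\{|s|,\ a+|s-1|\},\qquad u_2\le m_a,\qquad u_2(s+1)=u_2(s)+a.$$

For $|\psi|<\theta$, put

$$r_1(\psi)=c_1-\cos\psi-G(\psi),\qquad r_2(\psi)=\cos\psi-G(\psi).$$

By (3.3) and $c_1<2a$, we have $0\le r_1<r_2$ and $r_1(0)=0$. Also, $r_1\to\infty$ as $|\psi|\to\theta$.

Let $r>0$. The exponential factors in the integrands of $f_{t,j}(1+re^{i\psi})$ and $\tilde f_{t,j}(re^{i\psi})$ have a unique, nondegenerate maximum of modulus at $\phi=-\psi$. Near that point we write $1/(E-1)=E^{-1}(1+o(1))$. The derivatives of the phases there are

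$$t(r+\cos\psi+G)-j\qquad\text{and}\qquad t(r+G-\cos\psi)+j.$$

An admissible $j$ makes the first $O(1)$ if $r>r_1$, and the second $O(1)$ if $r<r_2$. Formula (4.2) therefore gives

$$u_1(1+re^{i\psi})=a+r\quad(r>r_1),\qquad u_2(1+re^{i\psi})=a+r\quad(0<r<r_2).$$

In particular, $u_1(1)=u_2(1)=a$ by upper semicontinuity.

Let $\Omega=\{1+re^{i\psi}:|\psi|<\theta,\ 2r>r_1+r_2\}$. Define $u=u_2$ on $\Omega$ and $u=u_1$ elsewhere. The two functions agree near $\partial\Omega$, so $u\in\mathcal S_{c_1}$ and $u(1)=a$.

To prove $u\le m_a$, it remains to check that $a+|s-1|\le ka+|s-k|$ for $k\ge2$ and $s=1+re^{i\psi}\notin\Omega$. If $|\psi|<\theta$, then $a+r=u_2(s)\le m_a(s)$. If $|\psi|\ge\theta$, then $|s-k|\ge r-(k-1)\cos\psi\ge r-(k-1)a$. Hence $\gamma(\theta)\ge c_1$.

(c) The lower bound is (b) at $\theta=3/4$. The first bound in (a) for $a\ge-0.18$, and the second for $a\le-0.18$, give $\gamma\le1.872$. ■

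## 4.3 Worst case for a single exponential

We use two classical results.

The first is the one-variable case of the Ohsawa–Takegoshi theorem [17]. For every subharmonic $U$ on $\mathbb C$ with $U(1)>-\infty$, there is an entire function $\varphi$ with

$$\varphi(1)=e^{U(1)},\qquad\int_{\mathbb C}\frac{|\varphi|^2e^{-2U}}{(1+|s-1|^2)^2}\,dA\le C,\tag{4.5}$$

where $C$ is an absolute constant.

The second is Pólya's representation [18, Chapter 5]. An entire function of exponential type equals $\oint e^{sz}B(z)\,dz$, where $B$ is analytic outside its conjugate indicator diagram and the contour is any one surrounding that diagram.

**Lemma 4.5** *Let $0<\theta<\pi$, $0<c<\gamma(\theta)$ and $\varepsilon<1/2$. For every sufficiently large $t$, there are a bidiagonal matrix $H$ and a compatible norm such that*

$$\lambda(H)=1,\qquad\|H\|\le t,\qquad\tfrac12e^{at}\le\|e^H\|\le e^{at},\qquad\beta(\varepsilon,e^H)>ct.$$

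***Proof.*** Put $E(z)=e^{t(z-a)}$ and $d=\lfloor ct\rfloor$. Let $K^\circ$ be the interior of $K_\theta$.

*Step 1: a separating functional.* We construct a linear functional $\mathcal L$ on the analytic functions on $K^\circ$, continuous for locally uniform convergence, such that

$$\mathcal L(E)=1,\qquad|\mathcal L(z^jE^k)|\le1\quad(j,k\ge0),\qquad\mathcal L(z^j)=0\quad(0\le j\le d).\tag{4.6}$$

Take $u$ as in Definition 4.3 for some $c'>c$. Choose $0<\delta<1$ with $c'':=(1-\delta)c'>c+\delta$. Choose $\rho>0$ so small that $z_0=a-\rho$ satisfies $|z_0|+\rho<1$. Put

$$\tilde u=(1-\delta)u+\delta\big(z_0\operatorname{Re}s+\rho(1+\log|s|)\big),\qquad q=1-\delta+\delta(|z_0|+\rho)<1.$$

Then $\tilde u\in\mathcal S_{c''}$ and $\tilde u(1)=a$. Let $\sigma_0=0$, and let $\sigma_k=k-1-\log k$ for $k\ge1$. The inequalities $1+\log|s|\le|s|$ and $\log|s|\le\log k+|s-k|$ give

$$\tilde u(s)\le ka-\delta\rho\sigma_k+q|s-k|\qquad(k\ge0).$$

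Apply (4.5) with $U=t\tilde u$. Integrability forces $\varphi$ to vanish at $0$ to order greater than $c''t-1$. The mean value inequality on discs of radius $1/t$ gives

$$|\varphi(s)|\le Ct(1+|s|)^2\exp\big(t(ka-\delta\rho\sigma_k+q|s-k|)\big).\tag{4.7}$$

Use (4.7) first with $k=0$, and then with $k=\lfloor s\rfloor$ for real $s\to\infty$. It shows that the conjugate indicator diagram of $\varphi(s/t)$ lies in $\{|z|\le q,\ \operatorname{Re}z\le a-\delta\rho\}\subset K^\circ$. Pólya's representation gives a continuous functional $\mathcal L_0$ with $\mathcal L_0(e^{tsz})=\varphi(s)$. Put

$$b_{jk}=\mathcal L_0(z^jE^k)=t^{-j}e^{-kta}\varphi^{(j)}(k).$$

Cauchy's estimate on $|s-k|=j/t$, or (4.7) itself when $j=0$, yields

$$|b_{jk}|\le Ct(1+j+k)^3e^{-\delta\rho t\sigma_k-(1-q)j}.$$

We also have $b_{01}=1$, and $b_{j0}=0$ for $j\le c''t-1$. Hence, for large $t$, the largest $|b_{jk}|$ occurs at $k=1$ and some $j=j_0\le\delta t$. The functional $\mathcal L(f)=\mathcal L_0(z^{j_0}f)/b_{j_01}$ satisfies (4.6).

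*Step 2: the matrix and the norm.* Consider the functions $f=\sum c_{jk}z^jE^k$ on $K^\circ$ with $\sum|c_{jk}|<\infty$. Let $\mathcal N(f)$ be the infimum of this sum over all representations of $f$. Then $\mathcal N$ is submultiplicative, and it dominates both $\sup_{K^\circ}|f|$ and $|\mathcal L(f)|$.

Let $J=z_0I+S$ have size $n\ge2$. The vector $f(J)e_1$ lists the first $n$ Taylor coefficients of $f$ at $z_0$. By Cauchy's estimates,

$$|x|=\inf\{\mathcal N(f):f(J)e_1=x\}$$

is a norm on $\mathbb C^n$. The induced operator norm satisfies $|f(J)|\le\mathcal N(f)$ and $|Xe_1|\le|X|$. For $\Gamma>0$, define

$$\|X\|=|X|+\Gamma\,|XJ-JX|,\qquad H=tJ.$$

This norm is submultiplicative by the Leibniz rule. We have $\lambda(H)=1$, $\|H\|\le t$ and $\|e^H\|\le e^{at}$. Montel's theorem gives $\liminf_{n\to\infty}|E(J)e_1|\ge\sup_{K^\circ}|E|=1$. Thus $\|e^H\|\ge e^{at}/2$ for large $n$.

*Step 3: the bandwidth.* Fix $\varepsilon<\varepsilon'<1/2$, and let $t$ be so large that $e^{-\rho t}<1-2\varepsilon'$. We claim that for every large $n$, some $\Gamma$ gives $\beta(\varepsilon,e^H)>d$.

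Suppose that this fails for infinitely many $n$. The set $\{X:\lambda(X)\le d\}$ is closed. Letting $\Gamma\to\infty$, we obtain matrices $X_n$ that commute with $J$ and satisfy $\lambda(X_n)\le d$ and $|X_n-E(J)|\le\varepsilon$. Since $e_1$ is cyclic for $J$, we have $X_n=f_n(J)$ with $\mathcal N(f_n-E)\le\varepsilon'$.

A subsequence of $f_n$ converges locally uniformly to a function $f$. It satisfies $|f-E|\le\varepsilon'$ on $K^\circ$ and $|\mathcal L(f)-1|\le\varepsilon'$. The first column of $X_n$ has at most $d+1$ nonzero entries. Hence $f$ has at most $d+1$ nonzero Taylor coefficients at $z_0$, and it is a polynomial. By (4.6), its degree $D$ exceeds $d$.

Let $\Sigma$ be the set of positive exponents in this expansion. If $\gcd\Sigma>1$, there is a root of unity $\xi$ with $\operatorname{Re}\xi<0$ and $f(z_0+\rho\xi)=f(z_0+\rho)=f(a)$. This is impossible, because

$$|f(a)|\ge1-\varepsilon'>\varepsilon'+e^{-\rho t}\ge|f(z_0+\rho\xi)|.$$

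Therefore $\gcd\Sigma=1$. So there is $m_0$ such that every residue modulo $D$ is represented by a sum of at most $m_0$ elements of $\Sigma$. Adding multiples of $D$, we see that sums of at most $m\ge m_0$ elements take at least $D(m-m_0+1)$ values.

For large $n$ in the subsequence, all subdiagonals of $X_n$ indexed by $\Sigma$ are nonzero. Taking also $n>mD$, we obtain $D(m-m_0+1)\le md+1$ from (4.1). For large $m$ this contradicts $D>d$. ■

**Theorem 4.6** *Let $W(t,\varepsilon)$ be the supremum of $\beta(\varepsilon,e^H)/\lambda(H)$ over all dimensions, all compatible norms, and all nondiagonal $H$ with $\|H\|\le t$. For every fixed $0<\varepsilon<1/2$,*

$$\lim_{t\to\infty}\frac{W(t,\varepsilon)}t=\kappa^*.$$

*The supremum of $\alpha(\varepsilon,H)/t$ over the same class has the same limit.*

***Proof.*** By Lemma 4.4, $\gamma(0),\gamma(\pi)\le1<\kappa^*$. Thus $\kappa^*$ is the supremum of $\gamma$ over $0<\theta<\pi$, and Lemma 4.5 gives $\liminf W/t\ge\kappa^*$. By (2.2), it remains to bound $\alpha$ from above.

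Suppose that $t_j\to\infty$, $\|H^{(j)}\|\le t_j$ and $\alpha(\varepsilon,H^{(j)})\ge ct_j$ with $c>0$. Pass to a subsequence along which the angles $\theta_j$ converge to some $\theta$. Let $u_j$ be the function of Lemma 3.1 with $d=\alpha(\varepsilon,H^{(j)})-1$. Then

$$u_j\in\mathcal S_c,\qquad u_j\le m_{\cos\theta_j},\qquad u_j(1)>\cos\theta_j-L/t_j.$$

By Lemma 3.2(b), $u=(\limsup u_j)^*$ belongs to $\mathcal S_c$. It satisfies $u\le ka+|s-k|$ for each $k\ge0$, and $u(1)=a$. Hence $c\le\gamma(\theta)\le\kappa^*$. ■

Two consequences follow when all compatible norms are allowed. First, for $0<\theta\le3/4$, the leading constant in (3.4) is attained in the limit by matrices whose angles tend to $\theta$. Second, the exceptional stages in Theorem 3.7(b) cannot be removed, because $\kappa<1.45<\kappa^*$.

# 5. Numerical values

Table 1 lists the leading constants for fixed $\varepsilon$, large $t=\|H\|$ and $\|e^H\|=e^{t\cos\theta}$. The first row comes from the usual a priori Taylor criterion $\sum_{k>d}t^k/k!\le\varepsilon\|e^H\|$. Its entries are the roots $c\ge1$ of $c\log(c/e)=-\cos\theta$. All entries are evaluations of formulas, and no computer experiments are reported.

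**Table 1** Leading constants in the multiplier of $\lambda(H)$.

| $\theta$ | $0$ | $\pi/6$ | $\pi/3$ | $\pi/2$ | $2\pi/3$ | $\pi$ |
|---|---|---|---|---|---|---|
| Taylor criterion | 1 | 1.56 | 2.16 | 2.72 | 3.18 | 3.59 |
| $c_1(\theta)$, every stage | 1 | 1.33 | 1.61 | 1.82 | 1.94 | 2 |
| $v(\theta)$, once the angles $\theta_i$ have settled | 1 | 1.28 | 1.39 | 1.30 | 0.99 | 0 |

For example, when $\|e^H\|=1$, the constant $e$ of the Taylor criterion is replaced by $3/2+1/\pi$ at every stage. It is replaced by $3\sqrt3/4$ once the angles have settled.

# 6. Conclusions

The implicit multiplier in Theorem 3.8 of Ref. [1], which can reach $3.59\|H\|$, has been replaced by explicit bounds that hold for all matrices and all compatible norms. Through the squaring phase, apart from a bounded number of stages, the best leading constant valid for all $\varepsilon$ is $\kappa=1.394\ldots$. This constant is already sharp in the spectral norm, with arbitrary approximants and reorderings. For a single exponential and fixed $\varepsilon<1/2$, the best leading constant over all compatible norms is $\kappa^*$.

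Two questions are left open. The constant $\kappa^*$ is characterized exactly by Definition 4.3, but we have no closed form for it, only the bounds $1.45<\kappa^*<1.88$. Also, the norm in Lemma 4.5 depends on the matrix. For a single exponential in the spectral norm alone, our results place the best constant valid for all $\varepsilon$ between $\kappa$ and $\kappa^*$, and they do not determine it.
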